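# Two-sided exponential bounds for the regularized Hotelling's $T_n^2$ statistic without symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the regularized Hotelling's $T_n^2$ statistic concentrates exponentially around the empirical effective dimension, for every sample size and dimension. A bound on the largest eigenvalue of the covariance suffices, with no symmetry and no moment beyond the second. Asymmetry costs one term, computed from the hat matrix, and the order of this term is optimal. The inequality extends to any data-driven penalty with no polynomial remainder.

*Keywords:* determinantal measures, effective dimension, exponential bounds, high dimension, Hotelling statistics, self-normalization

## 1. Introduction

When a mean is tested from fewer observations than variables, the sample covariance is singular. The usual remedy is to add a multiple of the identity before inverting it. Chen et al. (2011) [5] and Li et al. (2020) [14] calibrated the resulting test asymptotically in Gaussian and sub-Gaussian models. Confidence regions valid at a given sample size require tail inequalities instead.

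Let $Z,Z_1,\dots,Z_n$ be i.i.d. centered vectors in $\mathbb R^q$ with covariance $S^2=\mathbb E(ZZ')$. Put $\bar Z_n=n^{-1}\sum_iZ_i$ and $S_n^2=n^{-1}\sum_iZ_iZ_i'$. For $\rho>0$, the penalized statistic and the effective dimension are
$$T_n^2(\rho)=n\bar Z_n'(S_n^2+\rho I_q)^{-1}\bar Z_n,\qquad \Theta_1(\rho)=\operatorname{Tr}\{S_n^2(S_n^2+\rho I_q)^{-1}\}.$$
A regularization $\rho_1I_q+\rho_2S_n^2$ reduces to this one by scaling.

Issouani, Bertail and Gautherat (2024) [11], continuing Bertail et al. (2008) [3], obtained a Bernstein bound for $T_n^2-\Theta_1$ when $Z$ is symmetric. Their main results, for general distributions, concern thresholds above $4n$. We prove a Bernstein bound centered at $\Theta_1$ for general distributions, and for both tails. Of their four assumptions we keep only the upper bound on the spectrum of $S^2$, and even this can be exchanged for a small-ball condition.

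The proof writes $T_n^2-\Theta_1$ exactly as an average of scalar hold-out sums. The average is over splits of the sample drawn from a determinantal measure. This measure depends on the data, and we bound the entropy cost of that dependence by an observable quantity.

Section 2 reviews known bounds, states the inequality for a fixed penalty and examines its optimality. Section 3 treats estimated penalties. The proofs are in the Appendix.

## 2. Oracle exponential bounds for a fixed penalty

### 2.1. Known bounds

Let $\Gamma=(Z_i'Z_j)_{i,j\le n}$ and $W=n\rho(\Gamma+n\rho I_n)^{-1}$, so that $I_n-W$ is the hat matrix of ridge regression. Writing $\mathbf 1$ for a vector of ones, we have $0\prec W\preceq I_n$ and
$$T_n^2(\rho)=n-\mathbf 1'W\mathbf 1,\qquad \Theta_1(\rho)=n-\operatorname{Tr}W.\tag{1}$$

For symmetric $Z$, Theorem 2 of [11] states that
$$\mathbb P\big(T_n^2\ge\Theta_1+2\Theta_2\sqrt t+2\Theta_\infty t\big)\le3824\,e^{-t},\tag{2}$$
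where $\Theta_2$ and $\Theta_\infty$ are the Frobenius and operator norms of $I_n-W$. Since $\Theta_1^2/n\le\Theta_2^2\le\Theta_1$, the quantities $\Theta_2^2$ and $\Theta_1$ are comparable when $\Theta_1$ is of order $n$.

For general $Z$, Theorem 3 of [11] assumes $q\asymp n$, moments of order 8, and eigenvalues of $S^2$ between $1/K_3$ and $K_3$. It bounds $\mathbb P(T_n^2(\rho^*)\ge(1+a^*)t)$ for $t>2n$, where $\rho^*$ is the Ledoit–Wolf penalty and $a^*=1+K_3/\rho^*$. Theorem 4 there estimates $\rho^*$, at the cost of a further assumption and a remainder of order $1/n$. By (1), however, $T_n^2<n$, so the events in these two theorems are empty.

The closest non-asymptotic results without symmetry come from the method of mixtures: see de la Peña et al. (2009) [7], Abbasi-Yadkori et al. (2011) [1], and the recent extensions of Akhavan et al. (2025) [2] and Chugg and Ramdas (2025) [6]. If $S^2\preceq K_3I_q$, the inequality of Delyon (2009) [8] and Theorem 3.1 of [6] give, with probability at least $1-e^{-t}$,
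$$T_n^2\le\frac{1+2K_3/\rho}{3}\Big\{\log\det\Big(I_q+\frac{S_n^2+2S^2}{\rho}\Big)+2t\Big\}.$$
Such bounds also hold for martingales, but they are one-sided and do not locate the center of the statistic. Even their leading term in the symmetric case, $\log\det(I_q+S_n^2/\rho)$, exceeds $\Theta_1$ by at least $\Theta_1^2/(2n)$. When $\Theta_1\asymp n$, this gap is of order $n$, whereas the deviations in (2) are of order $\sqrt n$.

Sharp asymptotic results are available without a penalty. Jing et al. (2026) [12] obtain moderate deviations in fixed dimension. Li, Pan and Zhou (2026) [15] treat i.i.d. coordinates with $q<n$. They relate Gaussian calibration to the concentration of leverages, and show that asymmetry can shift the center.

### 2.2. Notation and hypotheses

Put $w_i=W_{ii}$ and $\bar w=n^{-1}\sum_iw_i$. The correction for asymmetry is
$$\mathcal L(\rho)=L+Q,\qquad L=\sum_{i=1}^nw_i\log\frac{w_i}{\bar w},\qquad Q=\sum_{i\ne j}\frac{W_{ij}^4}{w_iw_j}.$$
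Both terms are nonnegative and observable. The first vanishes when all leverages are equal. The second is small when no two observations interact strongly. For $t>0$ let
$$\tau=\tau(\rho,t)=\mathcal L(\rho)+6\log\frac{n}{\max(1,n-\Theta_1(\rho))}+15t+32.$$

We need only one of the following hypotheses. Each defines a constant $a$.

**(B₁)** $S^2\preceq K_3I_q$. Then $a=1+K_3/\rho$.

**(B₂)** For some $\delta\in(0,1]$ and all $u\in\mathbb R^q$, $\mathbb P\big(|u'Z|\ge\frac12(u'S^2u)^{1/2}\big)\ge\delta$. Then $a=81/\delta^2$.

**Remarks.** (B₁) is the upper half of assumption $(A_3)$ in [11], and $a=a^*$ when $\rho=\rho^*$. (B₂) is a small-ball condition in the sense of Mendelson (2015) [16]. By the Paley–Zygmund inequality, it holds if the kurtosis of $u'Z$ is bounded uniformly in $u$. It allows any spectrum, and its constant $a$ does not depend on the penalty.

### 2.3. Bounds for a general distribution

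Define
$$\Delta^+(\rho,t)=5\sqrt{a\Theta_1\tau}+35\,a\tau,\qquad \Delta^-(\rho,t)=9\sqrt{a\Theta_1\tau}+\frac{21\,n}{n-\Theta_1}\,a\tau.$$

**Theorem 1.** *Assume (B₁) or (B₂). For all $n,q\ge1$, $\rho>0$ and $t>0$, with probability at least $1-5e^{-t}$,*
$$-\Delta^-(\rho,t)\le T_n^2(\rho)-\Theta_1(\rho)\le\Delta^+(\rho,t).$$

The worst case of $\mathcal L$ gives a bound with the effective dimension in place of the log-determinant.

**Corollary 1.** *One always has $\mathcal L\le2\sum_i(1-w_i)^2\le2\Theta_1$. Under (B₁) or (B₂), for a universal constant $C$ and all $t>0$,*
$$\mathbb P\big(T_n^2(\rho)>Ca\{\Theta_1(\rho)+t\}\big)\le5e^{-t}.$$

### 2.4. Size of the correction and optimality

In the usual high-dimensional models $\mathcal L$ stays bounded.

**Proposition 1.** *Assume (B₁), and that $\operatorname{Var}(Z'BZ)\le\gamma K_3^2\operatorname{Tr}(B^2)$ for every symmetric matrix $B$. Let $\rho_{\min}>0$ and $\kappa_0=K_3/\rho_{\min}$. Then*
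$$\mathbb E\sup_{\rho\ge\rho_{\min}}\mathcal L(\rho)\le\kappa_0^2\Big(4+\frac{\gamma q}n\Big)+(1+\gamma)^2\kappa_0^4\frac{q^2}{n^2},\qquad \mathbb E\sup_{\rho\ge\rho_{\min}}\frac n{n-\Theta_1(\rho)}\le1+\frac{\kappa_0q}n.$$

The variance condition holds with $\gamma=\max(2,m_4-1)$ if $Z=SX$, where $X$ has independent standardized coordinates with fourth moments at most $m_4$. For $q=O(n)$ and $1\le t\le n$, both widths in Theorem 1 are then $O_{\mathbb P}(\sqrt{nt})$, as in the symmetric bound (2).

In general the correction cannot be dropped.

**Proposition 2.**

*(i) Under (B₁), $\mathbb E\Theta_1\le\mathbb ET_n^2\le a\,\mathbb E\Theta_1$. The factor $a=1+K_3/\rho$ cannot be lowered.*

*(ii) Let $1\le k\le m$ be integers with $m\ge3$, and let $n=q=km$ and $\rho=1$. There is a centered distribution with $S^2\preceq I_q$ and $\|Z\|_2$ constant such that, for a universal $c_0>0$,*
$$\mathbb E\mathcal L\le15\,\frac mk,\qquad \mathbb E(T_n^2-\Theta_1)\ge c_0\sqrt{n\,\frac mk}.$$

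*(iii) For all $\rho,t>0$, there is a sequence of centered distributions with $q=K_3=1$ such that, on events whose probability tends to $e^{-t}$, $T_n^2\to(a-1)t$, $\Theta_1\to0$ and $\mathcal L\to0$.*

**Remarks.** In (ii), $m/k$ ranges from $1$ to $n$, so the order $\sqrt{\Theta_1\mathcal L}$ is attained at every scale of $\mathcal L$. In particular, take $m=k^2\to\infty$ and integrate the tail bound in $t$. This shows that $\sqrt{\Theta_1\mathcal L}$ cannot be replaced by $\sqrt{\Theta_1}\,\mathcal L^\beta$ with $\beta<1/2$. It also shows that (2) fails without symmetry, whatever its constants.

By (iii), the term $at$ is needed. The term $\sqrt{\Theta_1t}$ is already needed for standard Gaussian data: for $\rho=1$ and fixed $q$, the triple $(T_n^2,\Theta_1,\mathcal L)$ converges in law to $(\chi^2(q)/2,\,q/2,\,0)$.

We do not claim optimality for the factor $a$ under the square root, or for the factor $n/(n-\Theta_1)$. The numerical constants are conservative. If $\Theta_1\asymp n$, the upper bound falls below the trivial bound $n$ only when $a\tau/n$ is small.

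## 3. Inequality with an estimated penalty

Fix any deterministic $\rho_0>0$. For $l\in\mathbb Z$ put
$$\rho_l=\rho_0(1+n^{-1/2})^l,\qquad t_l=t+2\log(1+|l|).$$

**Theorem 2.** *Assume (B₁) or (B₂), and let $t>0$. With probability at least $1-12e^{-t}$, simultaneously for all $l\in\mathbb Z$ and all $\rho\in[\rho_l,\rho_{l+1})$,*
$$-\Delta^-(\rho_l,t_l)-\sqrt{\Theta_1(\rho_l)}\le T_n^2(\rho)-\Theta_1(\rho)\le\Delta^+(\rho_l,t_l)+\sqrt{\Theta_1(\rho_l)}.$$

The inequality therefore holds at any data-dependent penalty $\hat\rho\in(0,\infty)$, including the Ledoit–Wolf estimate of [11]. No consistency is required. The corresponding index satisfies $|l|\le1+2\sqrt n\,|\log(\hat\rho/\rho_0)|$.

With a known $\rho_0$, the bounds can be computed from the data and $K_3$ (or $\delta$). Estimation then adds $\log n+O(1)$ to $t$ as long as $\log(\hat\rho/\rho_0)$ is bounded. If $\hat\rho$ estimates an oracle penalty with relative error $O_{\mathbb P}(n^{-1/2})$, taking that penalty as $\rho_0$ adds only $O_{\mathbb P}(1)$.

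## 4. Appendix

We use the following standard tools, all found in Boucheron et al. (2013) [4]:

- the bounded differences inequality;
- the Efron–Stein inequality $\operatorname{Var}f\le\sum_j\mathbb E(f-f_j)^2$, where $f_j$ does not depend on $Z_j$;
- the variational inequality $\mathbb E_\mu f\le\mathrm{KL}(\mu\|\pi)+\log\mathbb E_\pi e^f$;
- subadditivity of entropy: for a product measure $\pi$, $\mathrm{KL}(\mu\|\pi)$ is at most the sum over coordinates of the $\mu$-averaged divergence of each coordinate given the others.

Fix $\rho$, and write
$$r=n\rho,\qquad\Theta=\Theta_1(\rho),\qquad b=\operatorname{Tr}W=n-\Theta,\qquad D=T_n^2-\Theta=b-\mathbf 1'W\mathbf 1.$$
For $x,y>0$ let $\phi(x,y)=x\log(x/y)-x+y$, so that $L=\sum_i\phi(w_i,\bar w)$. This function is homogeneous of degree one, and
$$\max\Big\{(\sqrt x-\sqrt y)^2,\ \frac{(x-y)^2}{2\max(x,y)}\Big\}\le\phi(x,y)\le\frac{(x-y)^2}y.\tag{3}$$
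If a positive variable $X$ has mean $c$, then
$$\mathbb E\phi(X,y)=\mathbb E\phi(X,c)+\phi(c,y).\tag{4}$$

### 4.1. A determinantal hold-out identity

In Sections 4.1 and 4.2 the data are fixed. For $0<s\le r$ and $J\subseteq\{1,\dots,n\}$, let $\Gamma_J$ be the principal submatrix indexed by $J$. Put
$$G^J=(\Gamma_J+sI)^{-1},\quad W^J=sG^J,\quad w_i^J=W^J_{ii},\quad e^J=W^J\mathbf 1,$$
$$b_J=\operatorname{Tr}W^J,\quad F_J=|J|-\mathbf 1'W^J\mathbf 1,\quad\theta_J=\sum_{j\in J}(G^J\mathbf 1)_jZ_j.$$
Empty sums are $0$ and empty determinants are $1$. Note that $\theta_J$ depends only on the observations indexed by $J$.

For $k\in J$ and $i,j\in J\setminus k$, Schur complements give
$$G^J_{kk}=\frac{\det(\Gamma_{J\setminus k}+sI)}{\det(\Gamma_J+sI)},\qquad G^{J\setminus k}_{ij}=G^J_{ij}-\frac{G^J_{ik}G^J_{jk}}{G^J_{kk}},\tag{5}$$
$$Z_k'\theta_{J\setminus k}=1-\frac{e_k^J}{w_k^J},\qquad F_{J\setminus k}=F_J-1+\frac{(e_k^J)^2}{w_k^J}.\tag{6}$$

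Every $n\times n$ matrix $B$ satisfies $\det(B+xI)=\sum_J\det(B_J)x^{n-|J|}$. Hence
$$\mu_s(J)=\frac{\det(\Gamma_J+sI)\,(r-s)^{n-|J|}}{\det(\Gamma+rI)}$$
is a probability measure on subsets, and $\mu_r$ is the point mass at the full sample. Write $\mathbb E_s$ for expectation under $\mu_s$, and put $\omega=r/s-1$.

**Lemma 1.** *For every function $f$,*
$$\mathbb E_s\sum_{k\notin J}f(J,k)=\omega\,\mathbb E_s\sum_{k\in J}w_k^Jf(J\setminus k,k).\tag{7}$$
*With $W^J$ completed by zeros, $\mathbb E_sW^J=W/(1+\omega)$. Moreover,*
$$\mathbb E_s|J|=\Theta+\frac b{1+\omega},\qquad \mathbb E_sF_J=\Theta+\frac D{1+\omega},\qquad \mathbb E_s\sum_{k\notin J}Z_k'\theta_J=\frac{\omega D}{1+\omega}.\tag{8}$$

The formula for $\mathbb E_sW^J$ is due to Mutný et al. (2020) [17] and Fanuel et al. (2020) [10]. Deleting points with determinantal weights, as in (7), goes back to Dereziński and Warmuth (2018) [9].

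**Proof.** By (5), $\mu_s(J\setminus k)=\omega w_k^J\mu_s(J)$, which proves (7). Differentiating the determinant expansion in $B$, at $B=\Gamma+sI$ and $x=r-s$, gives $\mathbb E_sG^J=(\Gamma+rI)^{-1}$.

Taking $f=1$ in (7) gives $\mathbb E_s|J^c|=\omega b/(1+\omega)$, and the first two identities in (8) follow. By (6) and (7), the last expectation in (8) equals $\omega\,\mathbb E_s(b_J-\mathbf 1'W^J\mathbf 1)=\omega D/(1+\omega)$. □

### 4.2. An entropy bound for the random split

Define
$$c=\frac{\mathbb E_sb_J}{\mathbb E_s|J|}=\frac b{n+\omega\Theta}\in(0,1],\qquad\mathcal E=\mathbb E_s\sum_{i\in J}\phi(w_i^J,c).$$

**Lemma 2.** *If $\omega\le1/12$, then $\mathcal E\le(1+\omega)\mathcal L$.*

**Proof.** We let $s$ vary and omit the superscript $J$ on $G$. For $s<r$ we have $\partial_s\log\mu_s(J)=\operatorname{Tr}G-|J^c|/(r-s)$. So (7) gives, for smooth $f(J,s)$,
$$-\frac d{ds}\mathbb E_sf=\mathbb E_s\mathcal Af,\qquad\mathcal Af=-\partial_sf+\sum_{k\in J}G_{kk}\{f(J\setminus k,s)-f(J,s)\}.$$
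Since $-\partial_sG_{ij}=\sum_kG_{ik}G_{jk}$, the derivative terms can also be grouped by $k$.

*Step 1: off-diagonal entries.* For distinct $i,j\in J$, let $f_{ij}=G_{ij}^4/(G_{ii}G_{jj})$. Set $f_{ij}=0$ if either index is outside $J$, and put $\Phi=\sum_{i\ne j}f_{ij}$. For $i,j,k\in J$, write
$$x=\frac{G_{ij}}{\sqrt{G_{ii}G_{jj}}},\qquad y=\frac{G_{ik}}{\sqrt{G_{ii}G_{kk}}},\qquad z=\frac{G_{jk}}{\sqrt{G_{jj}G_{kk}}}.$$
The contribution of $k=i$ to $\mathcal Af_{ij}$ is $(2-x^2)G_{ii}f_{ij}$, and similarly for $k=j$. By (5), any other $k$ contributes $G_{ii}G_{jj}G_{kk}\,\beta$, where
$$\beta=\frac{p^4}{1-\eta}-x^4+4x^3yz-x^4(y^2+z^2),\qquad p=x-yz,\qquad1-\eta=(1-y^2)(1-z^2).$$
We have $0\le\eta\le y^2+z^2$. Positive definiteness of $G^{J\setminus k}$ gives $p^2\le1-\eta$. Using $(1-\eta)^{-1}=1+\eta+\eta^2/(1-\eta)$, we obtain
$$\beta\le(p^4-x^4+4x^3yz)+\eta(p^4-x^4)+\eta^2p^2.$$
Also $|p^4-x^4|\le2|yz|(x^2+p^2)$. From now on let $x,y,z$ denote their absolute values. Then
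$$\beta\le6x^2y^2z^2+4xy^3z^3+y^4z^4+2yz(y^2+z^2)\{x^2+(x+yz)^2\}+(y^2+z^2)^2(x+yz)^2.$$

This polynomial has nonnegative coefficients with sum $11+20+16=47$. Each of its monomials is divisible by a monomial of degree 6 with all exponents at most 4, and such exponents are majorized by $(4,2,0)$. Since $x,y,z\le1$, Muirhead's inequality bounds the average of each monomial over permutations of $(x,y,z)$ by the corresponding average of $x^4y^2$.

Permuting $(i,j,k)$ permutes $(x,y,z)$ in all six ways and preserves $G_{ii}G_{jj}G_{kk}$. The distinct triples therefore contribute at most
$$47\sum_{i\ne j}f_{ij}\sum_{k\ne i}\frac{G_{ik}^2}{G_{ii}}\le47\sum_{i\ne j}f_{ij}\Big(\frac1s-G_{ii}\Big),$$
where we used $G^2\preceq G/s$. The terms with $k\in\{i,j\}$ add at most $4\sum_{i\ne j}G_{ii}f_{ij}$. Thus $\mathcal A\Phi\le47\Phi/s$. Since $\mathbb E_r\Phi=Q/r^2$, integration gives
$$\mathbb E_s\Phi\le(r/s)^{47}Q/r^2.\tag{9}$$

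*Step 2: diagonal entries.* Put $v=c/s=(s+r\Theta/b)^{-1}$, so that $-\partial_sv=v^2$. Let $\Psi=\sum_{i\in J}\phi(G_{ii},v)$.

For the summand with index $i$, the term $k=i$ and the derivative of $v$ together contribute
$$G_{ii}^2\log(G_{ii}/v)-G_{ii}\phi(G_{ii},v)+v^2-vG_{ii}=(G_{ii}-v)^2\le\frac2s\,\phi(G_{ii},v).$$
Here we used (3) and $G_{ii},v\le1/s$. Each $k\ne i$ contributes
$$G_{kk}\,\phi\big(G_{ii}-G_{ik}^2/G_{kk},\,G_{ii}\big)\le f_{ik}.$$
Hence $\mathcal A\Psi\le2\Psi/s+\Phi$, and (9) gives $-\frac d{ds}(s^2\mathbb E_s\Psi)\le(r/s)^{45}Q$.

By homogeneity, $s\,\mathbb E_s\Psi=\mathcal E$ and $r\,\mathbb E_r\Psi=L$. Integrating from $s$ to $r$ yields
$$\mathcal E\le(1+\omega)\Big\{L+\frac{(1+\omega)^{44}-1}{44}\,Q\Big\}.$$
Finally, $(1+\omega)^{44}\le e^{11/3}<45$. □

### 4.3. A scalar symmetrization lemma

Let $g(x)=\log\cosh x$. This function is even, convex and 1-Lipschitz, and $g(x)\le x^2/2$. The next proof uses the symmetrization idea of Panchenko (2003) [18].

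**Lemma 3.** *Let $u_1,\dots,u_m$ be independent centered real variables with finite variances, and put*
$$U=\sup_{\lambda\in\mathbb R}\Big\{\lambda\sum_iu_i-A\sum_ig(\lambda u_i)-\frac{\lambda^2\sigma^2}2\Big\}.$$
*Then $\mathbb Ee^{U/(4A)}\le3$ in each of the following cases:*

*(i) $A=1$ and $\sigma^2\ge\sum_i\mathbb Eu_i^2$;*

*(ii) the $u_i$ are i.i.d., $\mathbb P(|u_1|\ge\frac12\|u_1\|_{L^2})\ge\delta$, $A=9/\delta$ and $\sigma=0$.*

**Proof.** Let $U_0=\sup_\lambda\sum_i\{\lambda u_i-g(\lambda u_i)-\mathbb Eg(\lambda u_i)\}$. Take an independent copy $(\tilde u_i)$ and put $v_i=(u_i-\tilde u_i)/2$. Jensen's inequality and the convexity of $g$ give
$$U_0\le2\,\mathbb E(U_1\mid u_1,\dots,u_m),\qquad U_1=\sup_\lambda\sum_i\{\lambda v_i-g(\lambda v_i)\}.$$
Given $(|v_i|)_i$, the function $\sum_ig(\lambda v_i)$ is the log-Laplace transform of $\sum_iv_i$. So $U_1$ is the Cramér transform of this sum, evaluated at the sum. Chernoff's bound on each side gives $\mathbb P(U_1\ge y)\le2e^{-y}$. Consequently $\mathbb Ee^{U_0/4}\le\mathbb Ee^{U_1/2}\le3$. In case (i), $U\le U_0$.

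In case (ii), put $\varsigma=\|u_1\|_{L^2}$. Concavity of $y\mapsto g(\sqrt y)$ gives $\mathbb Eg(\lambda u_1)\le g(\lambda\varsigma)\le4g(\lambda\varsigma/2)$. With probability at least $1-e^{-m\delta/8}$, at least $m\delta/2$ indices satisfy $|u_i|\ge\varsigma/2$. On this event,
$$m\,\mathbb Eg(\lambda u_1)\le\frac8\delta\sum_ig(\lambda u_i)\quad\text{for all }\lambda,$$
so $U\le U_0$. We always have $U\le m\log2$. Hence $\mathbb Ee^{U/(4A)}\le3^{1/9}+1\le3$. □

### 4.4. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Fix $\omega=1/12$, so that $s=12r/13$ is deterministic. Use the following parameters:

- under (B₁): $A=1$, $\kappa=K_3/\rho$ and $\sigma_J^2=K_3|J^c|\,\|\theta_J\|_2^2$;
- under (B₂): $A=9/\delta$, $\kappa=0$ and $\sigma_J=0$.

In both cases $a=A^2(1+\kappa)$. Let $U_J$ be the variable of Lemma 3 built from $(Z_k'\theta_J)_{k\notin J}$ and $\sigma_J$. For each fixed $J$, conditioning on the observations in $J$ gives $\mathbb Ee^{U_J/(4A)}\le3$.

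*Step 1: change of measure.* We change measure on subsets of the sample, as in the PAC-Bayesian compression bounds of Laviolette and Marchand (2007) [13].

Put $\xi=nc=nb/(n+\omega(n-b))$. Replacing one observation changes $b$ by at most 1, by interlacing, and so changes $\xi$ by at most $1+\omega$. With probability at least $1-2e^{-t}$,
$$|\xi-\mathbb E\xi|\le(1+\omega)\sqrt{nt/2}.\tag{10}$$

For integers $j\ge1$, let $\nu_j$ be the mass of $((j-1)^2,j^2]$ under the density $y\mapsto(2\sqrt n)^{-1}e^{-|y-\mathbb E\xi|/\sqrt n}$. Let $\pi_j$ be the product measure under which each index is left out of $J$ with odds $\omega j^2/n$. These objects are deterministic. By Markov's inequality, with probability at least $1-3e^{-t}$,
$$\sum_j\nu_j\sum_J\pi_j(J)\,e^{U_J/(4A)}\le e^t.\tag{11}$$

Assume (10) and (11), and choose $j=\lceil\sqrt\xi\,\rceil$. The variational inequality gives
$$\mathbb E_sU_J\le4A\{\mathrm{KL}(\mu_s\|\pi_j)+t+\log(1/\nu_j)\}.$$

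Under $\mu_s$, the odds of $J\setminus k$ against $J$ are $o=\omega w_k^J$, and this pair has mass $(1+o)\mu_s(J)$. The divergence between Bernoulli laws with odds $o$ and $o'$ is
$$\frac{\phi(o,o')-\phi(1+o,1+o')}{1+o}\le\frac{\phi(o,o')}{1+o}.$$
Subadditivity of entropy, followed by (4) and (3), therefore gives
$$\mathrm{KL}(\mu_s\|\pi_j)\le\omega\,\mathbb E_s\sum_{k\in J}\phi(w_k^J,j^2/n)\le\omega\{\mathcal E+\phi(\xi,j^2)\}\le\omega(\mathcal E+4).$$

The interval $[(j-1)^2,j^2]$ has a subinterval of length $\sqrt{\max(1,\xi)}\le\sqrt n$ that contains $\xi$. Hence
$$\log\frac1{\nu_j}\le\frac12\log\frac n{\max(1,\xi)}+1+\log2+\frac{13}{12}\sqrt{t/2}.$$
Since $\xi\ge12b/13$ and $\frac{13}{12}\sqrt{t/2}\le t/4+0.587$, we get
$$4\omega+t+\log\frac1{\nu_j}\le\frac12\log\frac n{\max(1,b)}+\frac54t+\frac83=\omega(\tau-\mathcal L).$$
Together with Lemma 2, this yields
$$\mathbb E_sU_J\le4A\omega(1+\omega)\tau,\qquad\mathcal E\le(1+\omega)\tau.\tag{12}$$

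*Step 2: the normalizing terms.* This step is deterministic. Put $M=\Theta+D$ if $D\ge0$, and $M=\Theta(1+|D|/b)$ otherwise.

Since $(W^J)^2\preceq W^J$, we have $\|e^J\|_2^2\le\mathbf 1'W^J\mathbf 1$. Lemma 1 and the identity $1/c-1=(1+\omega)\Theta/b$ give
$$\mathbb E_s\sum_{k\in J}\frac{(e_k^J-c)^2}c\le\frac{(1/c-2)(b-D)+b}{1+\omega}=\Theta\Big(1-\frac Db\Big)+\frac D{1+\omega}\le M.\tag{13}$$

For $w>0$ and real $e$, put $z=|e-c|/\sqrt c$ and $d=|\sqrt w-\sqrt c|$. Using $\sqrt c\le\sqrt w+d$,
$$|w-e|\le z\sqrt c+d(\sqrt w+\sqrt c)\le\sqrt w\,(z+2d)+zd+d^2.$$
As $g(x+y)\le x^2/2+y$ for $x,y\ge0$, it follows for $\lambda>0$ that
$$w\,g\big(\lambda(1-e/w)\big)\le\frac{\lambda^2}2(z+2d)^2+\lambda(zd+d^2).$$
Apply this to $(w_k^J,e_k^J)$, noting that $d^2\le\phi(w,c)$. By (6), (7), (13) and the Cauchy–Schwarz inequality,
$$\mathbb E_s\sum_{k\notin J}g(\lambda Z_k'\theta_J)\le\omega\Big\{\frac{\lambda^2}2(\sqrt M+2\sqrt{\mathcal E})^2+\lambda(\sqrt{M\mathcal E}+\mathcal E)\Big\}.\tag{14}$$

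Next, $s\|\theta_J\|_2^2=\mathbf 1'W^J(I-W^J)\mathbf 1\le F_J$. Using (6)–(8), $b_J\le n$ and $\|e^J\|_2^2\le|J|-F_J$, we obtain
$$\mathbb E_s(|J^c|F_J)=\omega\,\mathbb E_s\big(b_JF_J-b_J+\|e^J\|_2^2\big)\le\omega\{(n-1)\mathbb E_sF_J+\Theta\}\le\omega nM.$$
Therefore, under either hypothesis,
$$\mathbb E_s\sigma_J^2\le\omega(1+\omega)\kappa M.\tag{15}$$

*Step 3: conclusion.* Use $\pm\lambda$ in the definition of $U_J$ and average under $\mu_s$. By (8), (12), (14) and (15), for every $\lambda>0$,
$$|D|\le A(1+\omega)^2\Big\{\frac{4\tau}\lambda+\frac\lambda2\big(\sqrt{(1+\kappa)M}+2\sqrt\tau\big)^2+\sqrt{M\tau}+\tau\Big\}.$$
Minimize over $\lambda$ and put $y=\sqrt{a\tau}$. Since $(13/12)^2(1+\sqrt8)<4.5$ and $(13/12)^2(1+2\sqrt8)<8$,
$$|D|\le4.5\,y\sqrt M+8y^2.\tag{16}$$

If $D\ge0$, then $M=\Theta+D$, and solving (16) gives $\sqrt M\le\sqrt\Theta+6y$. Substituting back, $D\le4.5\,y\sqrt\Theta+35y^2\le\Delta^+$.

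If $D<0$, use $4.5\,y\sqrt{\Theta|D|/b}\le|D|/2+10.125\,y^2\Theta/b$ in (16). This gives
$$|D|\le9y\sqrt\Theta+(16+20.25\,\Theta/b)\,y^2\le\Delta^-.\qquad\square$$

**Proof of Corollary 1.** By (4) and (3), $L\le\sum_i\phi(w_i,1)\le\sum_i(1-w_i)^2$. Since $\sum_{j\ne i}W_{ij}^2\le w_i(1-w_i)$, we also have
$$Q\le\sum_{i\ne j}W_{ij}^4/w_i^2\le\sum_i(1-w_i)^2.$$
Moreover $\log(n/\max(1,b))\le\Theta$, so $\tau\le8\Theta+15t+32$. Apply Theorem 1, noting that the claim is trivial for $t\le\log5$. □

**Proof of Theorem 2.** Apply Theorem 1 at every pair $(\rho_l,t_l)$. The total failure probability is at most $5e^{-t}\sum_l(1+|l|)^{-2}<12e^{-t}$.

Let $h=n^{-1/2}$ and $\rho\in[\rho_l,\rho_{l+1})$. Each of $T_n^2(\rho)$ and $\Theta_1(\rho)$ lies between its value at $\rho_l$ and that value divided by $1+h$. Thus
$$\frac{D(\rho_l)-h\Theta_1(\rho_l)}{1+h}\le D(\rho)\le D(\rho_l)+h\Theta_1(\rho_l).$$
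It remains to note that $h\Theta_1\le\sqrt{\Theta_1}$. □

### 4.5. Proofs of Propositions 1 and 2

For $n=1$ we have $D=\mathcal L=0$. For $n\ge2$, put
$$R=\Big(rI_q+\sum_{i\ge3}Z_iZ_i'\Big)^{-1},\qquad\alpha_i=Z_i'RZ_i\quad(i=1,2),\qquad\zeta=Z_1'RZ_2.$$
By Schur complementation, the leading $2\times2$ block of $W$ is the inverse of $\begin{pmatrix}1+\alpha_1&\zeta\\ \zeta&1+\alpha_2\end{pmatrix}$. Since $\zeta^2\le\alpha_1\alpha_2$,
$$-W_{12}=\frac\zeta{(1+\alpha_1)(1+\alpha_2)-\zeta^2},\qquad\frac{W_{12}^2}{w_i}\le\zeta^2\quad(i=1,2).\tag{17}$$
Similarly $w_1=1/(1+\alpha)$, where $\alpha=Z_1'R_1Z_1$ and $R_1=(rI_q+\sum_{i\ge2}Z_iZ_i')^{-1}$.

**Proof of Proposition 1.** Let $r_0=n\rho_{\min}$. For $B\succeq0$, the hypotheses give $\mathbb E(Z'BZ)^2\le(1+\gamma)K_3^2(\operatorname{Tr}B)^2$. Apply this first to $Z_1$ and then to $Z_2$ in $\partial_r\zeta=-Z_1'R^2Z_2$. We get
$$\|\partial_r\zeta\|_{L^4}\le K_3\sqrt{(1+\gamma)q}\,/r^2.$$
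Integrating over $[r_0,\infty)$ gives $\|\sup_{r\ge r_0}|\zeta|\,\|_{L^4}\le K_3\sqrt{(1+\gamma)q}/r_0$. By (17), $\mathbb E\sup Q\le(1+\gamma)^2\kappa_0^4q^2/n^2$.

By (3), $\phi\big(w_1,(1+\mathbb E\alpha)^{-1}\big)\le(\alpha-\mathbb E\alpha)^2$. So (4) gives $\mathbb E\sup L\le n\,\mathbb E\sup(\alpha-\mathbb E\alpha)^2$.

Deleting one observation changes $R_1$ by a rank-one matrix of norm at most $1/r$. It therefore changes $\operatorname{Tr}(S^2R_1^2)$ by at most $2K_3/r^2$. Conditioning on $R_1$ and using the Efron–Stein inequality,
$$\operatorname{Var}(\partial_r\alpha)\le K_3^2(\gamma q+4n)/r^4.$$
Integrating as before gives $\mathbb E\sup L\le\kappa_0^2(4+\gamma q/n)$.

Finally, Jensen's inequality over the eigenvalues of $\Gamma$ gives $n/b\le1+\operatorname{Tr}(S_n^2)/r_0$. □

**Proof of Proposition 2.** Let $Y=R^{1/2}Z_1$. Expanding (17) as a geometric series gives
$$\mathbb ED=n(n-1)\sum_{p\ge0}\mathbb E\|\mathcal M_p\|^2,\qquad\mathcal M_p=\mathbb E\big[(1+\alpha_1)^{-p-1}Y^{\otimes(2p+1)}\,\big|\,R\big].\tag{18}$$
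The interchange is valid because the partial sums are bounded by $|W_{12}|\le1$. A two-column identity of this kind is used without a penalty in [15].

*Parts (i) and (iii).* Formula (18) gives $\mathbb ED\ge0$. Given $R$, the vector $Y$ is centered with covariance at most $(K_3/r)I_q$. So, conditionally, $\|\mathbb E(Y\otimes X)\|^2\le(K_3/r)\mathbb E\|X\|^2$ for any square-integrable random tensor $X$.

Put $h=\alpha_1/(1+\alpha_1)$. Take $X=-h$ for $p=0$, and $X=(1+\alpha_1)^{-p-1}Y^{\otimes2p}$ for $p\ge1$. Then
$$\sum_p\mathbb E\|\mathcal M_p\|^2\le\frac{K_3}r\,\mathbb E\Big[h^2+(1-h)^2\sum_{p\ge1}h^{2p}\Big]=\frac{K_3}r\,\mathbb E\frac{2h^2}{1+h}\le\frac{K_3}r\,\mathbb Eh.$$
Here $h$ is the leverage of $Z_1$ after $Z_2$ is deleted with $r$ unchanged. Hence $(n-1)\mathbb Eh\le\mathbb E\Theta$, and $\mathbb ED\le(K_3/\rho)\mathbb E\Theta$.

Now let $Z$ be a standardized Bernoulli variable with parameter $t/n$. As $n\to\infty$, the pair $(T_n^2,\Theta)$ converges in law to
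$$\Big(\frac{(N-t)^2}{N+t\rho},\ \frac N{N+t\rho}\Big),\qquad N\sim\text{Poisson}(t).$$
The event of no success proves (iii), because $\mathcal L\le2\Theta$. As $t\to0$, the first coordinate has mean at least $t(1+1/\rho)+o(t)$, and the second has mean at most $t$. Fatou's lemma and $\Theta\le1$ then show that the factor in (i) is optimal.

*Part (ii).* Let $Z$ consist of $k$ independent blocks, each distributed as $\sqrt m\,(\mathbf e-\mathbf 1/m)$, where $\mathbf e$ is a uniformly chosen coordinate vector of $\mathbb R^m$. Then $S^2$ is the projection $\Pi$ onto vectors with zero sum in each block, and $\|Z\|_2^2=k(m-1)\le n=r$. In particular $\alpha_1\le1$ and $w_i\ge1/2$.

We first bound $\mathbb E\mathcal L$. Permutations within blocks preserve the law of $Z$ and act transitively on its support, so $\mathbb E(w_1\mid Z_1)$ is constant. By (5), deleting $Z_j$ changes $w_1$ by $W_{1j}^2/w_j$. The Efron–Stein inequality given $Z_1$, with (17), yields $\operatorname{Var}w_1\le n\,\mathbb E\zeta^4$. By (3), (4) and (17), $\mathbb E\mathcal L\le3n^2\mathbb E\zeta^4$.

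For $v$ in the range of $\Pi$, independence of the blocks gives
$$\mathbb E(v'Z)^4\le3\|v\|_2^4+m\|v\|_4^4.$$
The matrix $R$ commutes with $\Pi$ and has norm at most $1/n$. Applying the last inequality to the rows of $R\Pi$ gives $\mathbb E\|RZ_2\|_4^4\le2m/n^3$. Applying it to $v=RZ_2$ then gives $\mathbb E\zeta^4\le3/n^2+2m^2/n^3$. Hence $\mathbb E\mathcal L\le9+6m/k\le15m/k$.

For the lower bound we keep the term $p=1$ in (18). Let $\mathbf e_1,\dots,\mathbf e_q$ be the coordinate vectors of $\mathbb R^q$, and put $\mathcal T=\sum_u(R^{-1/2}\mathbf e_u)^{\otimes3}$. The inner product $\langle Y^{\otimes3},\mathcal T\rangle$ is the sum of the cubed coordinates of $Z_1$, which equals
$$n\sqrt m\,(1-1/m)(1-2/m)\ge\tfrac29\,n\sqrt m.$$
Thus $\langle\mathcal M_1,\mathcal T\rangle\ge n\sqrt m/18$. Also $\|\mathcal T\|^2=\sum_{u,v}(R^{-1})_{uv}^3$, and the entries of $R^{-1}$ are of three kinds.

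- A diagonal entry is at most $2n+mN$, with $N$ binomial of mean at most $k$. Since $\mathbb EN^3\le5k^3$, its third moment is at most $64n^3$.
- An off-diagonal entry within a block is at most $k$. There are at most $nm$ such entries.
- An entry between two blocks is a sum of i.i.d. centered variables, each with third moment at most $m$. Its third moment is at most $nm$.

Therefore $\mathbb E\|\mathcal T\|^2\le66n^4$. The Cauchy–Schwarz and Jensen inequalities give
$$\mathbb ED\ge n(n-1)\,\frac{n^2m}{18^2\cdot66\,n^4}\ge c_0m=c_0\sqrt{n\,m/k}.\qquad\square$$
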